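# Solving Matrix Games and Linear Systems with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties each hold some rows of a bounded payoff matrix $A\in\mathbb R^{m\times n}$, where $m\ge n$. We show that computing an $\epsilon$-approximate Nash equilibrium takes $\tilde\Theta(\min\{n^2,\,n+\sqrt n/\epsilon\})$ bits of randomized communication, for both $\ell_1$-$\ell_1$ (zero-sum) games and $\ell_2$-$\ell_1$ games (hard-margin SVMs). We also show that halving the residual of an $n\times n$ linear system with condition number $\kappa$ takes $\tilde\Theta(n\min\{n,\kappa\})$ bits. The lower bounds allow arbitrary messages, any number of rounds and unlimited local computation. At $n=\epsilon^{-2/3}$ they show that the $\tilde O(\epsilon^{-2/3})$ matrix-vector products of Karmarkar, O'Carroll and Sidford cannot be replaced by polynomially fewer messages of the same length. The main step is a reduction that compares the number of positive eigenvalues of a matrix with a threshold by solving one linear system of nearly the same size.

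## 1 Introduction

This paper concerns the *matrix game*
$$\min_{x\in\mathcal X}\max_{y\in\Delta^m}y^\top Ax,\qquad A\in\mathbb R^{m\times n},$$
where $\Delta^m$ is the probability simplex. A feasible pair $(\hat x,\hat y)$ is an *$\epsilon$-solution* if $\max_y y^\top A\hat x-\min_x\hat y^\top Ax\le\epsilon$. We treat the two standard geometries.

- **$\ell_1$-$\ell_1$ games.** Here $\mathcal X=\Delta^n$ and $|A_{ij}|\le1$. These are normal-form zero-sum games.
- **$\ell_2$-$\ell_1$ games.** Here $\mathcal X$ is the Euclidean unit ball and every row of $A$ has norm at most 1. This is maximum-margin classification, with one row per data point.

Karmarkar, O'Carroll and Sidford [KOS26] solve both problems with $\tilde O(\epsilon^{-2/3})$ matrix-vector products (matvecs), improving the classical $\tilde O(\epsilon^{-1})$ bound [Nem04, Nes05]. This is optimal for deterministic [KS26] and randomized [WF26] matvec algorithms. Throughout, tildes hide polylogarithmic factors in $m$, $n$, $1/\epsilon$ and $\kappa$.

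These lower bounds apply to one way of accessing $A$. A machine that holds some rows can also sample them, sketch them, build a preconditioner or solve its own subgame exactly. Communication complexity accounts for all such operations. Alice and Bob each hold a subset of the rows, and we count only the bits they exchange. A matvec iteration costs them $O(n)$ numbers. We ask:

> *How many bits must be exchanged to solve a matrix game, and does the exponent $2/3$ survive when the matvec oracle is removed?*

**Our results.** We answer both questions up to polylogarithmic factors.

**Theorem 1.1.** *Let $m\ge n\ge2$ and $\epsilon\le1/10$. The randomized communication complexity of finding an $\epsilon$-solution of an $m\times n$ game, in either geometry, is*
$$\tilde\Theta\big(\min\{n^2,\ n+\sqrt n/\epsilon\}\big).$$
*The lower bound holds even if only an $\epsilon$-optimal $\hat x$ is required.*

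The lower bound comes from linear equations. A *$\kappa$-system* is a system $Mx=b$ with $M\in\mathbb R^{n\times n}$, singular values in $[1/\kappa,1]$ and $\|b\|_2\le1$. Each equation is held by one party.

**Theorem 1.2.** *The randomized communication complexity of finding $\hat x$ with $\|M\hat x-b\|_2\le\frac12\|b\|_2$ for a $\kappa$-system is $\tilde\Theta(n\min\{n,\kappa\})$.*

Thus, up to logarithms, no protocol improves on the better of running a Krylov method and sending the whole matrix.

For games, at $n=\epsilon^{-2/3}$ the complexity is $\tilde\Theta(n\epsilon^{-2/3})$, matching the iteration count of [KOS26]. In higher dimension it is smaller than $n\epsilon^{-2/3}$. Once $n\ge\epsilon^{-2}$, the whole game costs as much as polylogarithmically many matvecs.

| Method | $\ell_1$-$\ell_1$ | $\ell_2$-$\ell_1$ |
|---|---|---|
| Center of gravity [TL87] | $n^2$ | $n^2$ |
| Mirror prox, smoothing [Nem04, Nes05] | $n\epsilon^{-1}$ | $n\epsilon^{-1}$ |
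| [KOS26] | $n\epsilon^{-2/3}$ | $n\epsilon^{-2/3}$ |
| Coordinate methods, related formulation [JHL18] | – | $n+\sqrt n\,\epsilon^{-1}$ |
| **This paper, upper and lower bound** | $\min\{n^2,n+\sqrt n\,\epsilon^{-1}\}$ | $\min\{n^2,n+\sqrt n\,\epsilon^{-1}\}$ |

*Table 1: Communication for $n\times n$ games, omitting logarithms. For earlier iterative methods we count real numbers.*

A streaming algorithm yields a protocol in which the parties pass its memory state back and forth. This gives the following consequence.

**Corollary 1.3.** *A randomized algorithm that reads the rows in $p$ passes with $S$ bits of memory, and ends with an $\epsilon$-optimal $\hat x$ in memory, has $pS=\tilde\Omega(\min\{n^2,\sqrt n/\epsilon\})$. In particular, at $m=n=\epsilon^{-2/3}$, nearly linear memory forces $\tilde\Omega(\epsilon^{-2/3})$ passes.*

**Other lower bounds.** Tsitsiklis and Luo [TL87] initiated the two-party study of convex optimization. The known bounds that grow polynomially with the condition number restrict the algorithm, either to span-type updates [AS15] or to matvecs [BHSW20, DEM26].

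Quadratic communication bounds are known in related settings:

- exact solutions of linear systems, which can themselves have quadratic length [VWW20];
- one-way protocols for approximate null vectors [DKS19];
- singularity of integer matrices with long entries [Wan26].

See [GLP+24] for protocols for approximate regression and linear programming. To our knowledge, no polynomially superlinear lower bound for unrestricted protocols appears in this literature for the problems of Theorems 1.1 and 1.2.

**Techniques.** We reduce from detecting a weak correlation, a form of the Gap-Hamming problem [CR12]. Its analysis in Section 4.1 is a direct-sum version of the argument of Hadar, Liu, Polyanskiy and Shayevitz [HLPS19], using the conditioning of [BBCR13]. The new step is the reduction from correlation to eigenvalue counting, and from there to one linear system with a nearly optimal condition number. It uses classical rational approximation of the sign function [Ste93].

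For the upper bound, the $\ell_2$-$\ell_1$ rate is essentially that of [JHL18], and the difficulty lies in the simplex case. We adapt the dyadic movement bound of [KOS26] to a stochastic method. Our protocol also uses variance reduction [CJST19, AM22], Lookahead-style damping [CPS+21], a mixture of entropy and log-barrier regularization [BCL18], and heavy-hitter tracking as in interior point methods [BLSS20].

**Paper organization.** Section 2 gives preliminaries and Section 3 an overview. Section 4 proves the lower bound for linear systems, and Section 5 gives the protocol. Section 6 assembles the main theorems. Routine reductions are in the appendix.

## 2 Preliminaries

**General notation.** We write $\|M\|$, $\|M\|_F$, $M^*$ and $M^+$ for the operator norm, Frobenius norm, adjoint and pseudoinverse. For Hermitian $H$, $n_+(H)$ is its number of positive eigenvalues. We write $a\approx_cb$ if $a/b\in[1/c,c]$ or $a=b=0$. Logarithms are natural.

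**Protocols.** Protocols may use public randomness and must succeed with probability at least $2/3$. The output $\hat x$ is determined by the transcript $\Pi$, which includes the public coins. Each party outputs the coordinates of $\hat y$ for its own rows.

**Standard facts.** Let $E_1,\dots,E_{k^2}$ be a Frobenius-orthonormal basis of the $k\times k$ Hermitian matrices. A GUE matrix is $G=k^{-1/2}\sum_lg_lE_l$ with independent standard Gaussians $g_l$. It satisfies $\|G\|<3$ with probability $1-o(1)$. Let
$$\bar F(t)=\frac1{2\pi}\int_t^\infty\sqrt{(4-u^2)_+}\,du.$$

**Fact 2.1** ([Dal12]). *For $k\ge2$, $\ \mathbb E\int_{\mathbb R}|n_+(G-tI)-k\bar F(t)|\,dt=O(\sqrt{\log k})$.*

Dallaporta proves that the expected squared 2-Wasserstein distance between the empirical spectral measure and the semicircle law is $O(\log k/k^2)$. The integral above is $k$ times the 1-Wasserstein distance.

**Fact 2.2** (inverse Wishart mean). *If $\Omega$ is $s\times r$ with $s>r$ and independent $\mathcal{CN}(0,1/k)$ entries, then $\mathbb E\|\Omega^+\|_F^2=kr/(s-r)$.*

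**Fact 2.3.** *Martingale differences $\zeta_t\in\mathbb R^d$ satisfy $\mathbb E\|\sum_t\zeta_t\|_\infty^2\le O(\log 2d)\sum_t\mathbb E\|\zeta_t\|_\infty^2$.*

This follows from the $(p-1)$-smoothness of $\frac12\|\cdot\|_p^2$ with $p=2+\log d$.

## 3 Technical overview

### 3.1 The difficulty

Matvec lower bounds track the subspace spanned by the queries and show that the matrix is unexplored outside it. Arbitrary messages define no such subspace. Counting possible outputs does not help either, since an approximate solution can be written and checked with $\tilde O(n)$ bits. We must show that this short answer reveals something expensive to compute.

### 3.2 Technique 1: Counting eigenvalues with one solve

Give the parties $k\times k$ GUE matrices $X$ and $Y$ whose entries have correlation $0$ or $\rho=\tilde\Theta(1/k)$. Distinguishing the two cases takes $\Omega(\rho^{-2})$ bits. The correlation dilates the spectrum of $X+Y$ and moves about $k\rho$ eigenvalues past a fixed level. Eigenvalue counts fluctuate by only $O(\sqrt{\log k})$, so a count detects the correlation.

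Shift the level to zero, and let $Q$ project onto the positive eigenspace of the resulting matrix $H$. For a Gaussian $k\times r$ matrix $\Omega$, the product $Q\Omega$ has a kernel exactly when $n_+(H)<r$.

The parties cannot form $Q$. However, $Q$ is nearly a combination of $O(\log^2k)$ resolvents of $H$. Hence $Q\Omega$ is nearly the Schur complement of a matrix of size $\tilde O(k)$ that is *affine* in $X$ and $Y$. One regularized solve tests this matrix for a kernel.

A tight bound requires the condition number to be $\tilde O(k)$. Multiplying operator norms loses polynomial factors here. We avoid the loss by splitting each quadrature weight evenly between the two sides of its resolvent and estimating the inverse in Frobenius norm.

### 3.3 Technique 2: Dyadic damping

In our protocol each party updates the weights of its own rows, while the dual vector defining $x$ is additively shared. A step reveals one sampled coordinate of $x$. Sampling requires public constant-factor estimates of all coordinates, so we need these estimates to change rarely.

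At the end of each dyadic block of steps, we pull the iterate slightly toward the start of the block. This bounds the total Bregman movement over all scales by $\tilde O(1)$. Our regularizer charges $\Omega(1/n)$ whenever a coordinate changes by a constant factor, however small that coordinate is. There are therefore only $\tilde O(n)$ changes in total, and sketches locate them cheaply.

### 3.4 Putting it all together

Placing $\tilde\Theta(n/\kappa)$ independent instances of size $k=\tilde\Theta(\kappa)$ on the diagonal gives the lower bound $\tilde\Omega(n\kappa)$. A game solver with accuracy $\epsilon=\tilde\Theta(1/(\kappa\sqrt n))$ solves $\kappa$-systems, which gives $\tilde\Omega(\sqrt n/\epsilon)$. The protocol matches this with step size $\tilde\Theta(1/\sqrt n)$.

## 4 Lower bound for linear systems

### 4.1 Detecting many weak correlations

Alice and Bob hold sign strings $X$ and $Y$, divided into $N$ blocks of arbitrary length. Under $\mathsf P$, the pairs $(X_a,Y_a)$ are independent with law $(1+\rho xy)/4$, where $0<\rho\le1/2$. The law $\mathsf P^{(i)}$ is the same, except that the correlation is zero in block $i$.

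**Lemma 4.1.** *Every $q$-bit protocol satisfies $\sum_{i=1}^N\mathrm{KL}(\mathsf P_\Pi\,\|\,\mathsf P^{(i)}_\Pi)=O(\rho^2q)$.*

*Proof.* Fix all coins; we can average over them at the end. Mutual informations are computed under $\mathsf P$.

Let $X^i,Y^i$ be block $i$. Let $U^i$ consist of Alice's earlier blocks and Bob's later blocks. Given $U^i$, Alice's later blocks, Bob's earlier blocks and the pair $(X^i,Y^i)$ are mutually independent. By the rectangle property, the probability of a transcript given $(U^i,X^i,Y^i)$ factors as $f(X^i)g(Y^i)$. It is the same under both laws.

Thus $X^i$ and $Y^i$ are independent given $(\Pi,U^i)$ under $\mathsf P^{(i)}$. The divergence of a joint law from any product law is at least its mutual information, so
$$I(X^i;Y^i)=\mathrm{KL}\big(\mathsf P_{X^iY^iU^i\Pi}\,\|\,\mathsf P^{(i)}_{X^iY^iU^i\Pi}\big)\ge\mathrm{KL}(\mathsf P_\Pi\|\mathsf P^{(i)}_\Pi)+I(X^i;Y^i\mid\Pi,U^i).$$
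The chain rule writes the last term as $\sum_{a,b}I(X_a;Y_b\mid\Pi,X_{<a},Y_{>b})$, with $a,b$ in block $i$. Keep the terms $a=b$ and sum over $i$ to obtain
$$\sum_i\mathrm{KL}(\mathsf P_\Pi\|\mathsf P_\Pi^{(i)})\le\sum_a\big[I(X_a;Y_a)-I(X_a;Y_a\mid\Pi,X_{<a},Y_{>a})\big].\tag{1}$$

By the same factorization, the law of $(X_a,Y_a)$ given $(\Pi,X_{<a},Y_{>a})$ is proportional to
$$(1+\rho xy)(1+\alpha_ax)(1+\beta_ay),\qquad\alpha_a,\beta_a\in[-1,1].$$
Let $\iota(\alpha,\beta,\rho)$ be the mutual information of such a law. We claim that
$$\iota(0,0,\rho)-\iota(\alpha,\beta,\rho)\le O(\rho^2)(\alpha^2+\beta^2).\tag{2}$$
If $\max(|\alpha|,|\beta|)\ge1/2$, this follows from $\iota(0,0,\rho)\le\rho^2$. Otherwise $\iota$ is smooth, nonnegative and zero at $\rho=0$, so $\iota/\rho^2$ is smooth. It is also invariant under $(\alpha,\beta)\mapsto(-\alpha,-\beta)$. Taylor's theorem gives (2).

Now condition also on $Y_a=y$. The transcript shifts the mean of $X_a$ by $\alpha_a(1-\rho^2)/(1+\alpha_a\rho y)$, which is at least $|\alpha_a|/2$ in absolute value. By Pinsker's inequality and independence of the pairs,
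$$\mathbb E\alpha_a^2/8\le I(X_a;\Pi\mid X_{<a},Y_{\ge a})\le I(X_a;\Pi\mid X_{<a},Y).$$
The right side sums to $I(X;\Pi\mid Y)\le q$. The same argument applies to $\beta_a$. Substituting in (1) and (2) proves the lemma. ∎

### 4.2 From correlation to an eigenvalue count

**Assumptions.** For the rest of Section 4, $k$ exceeds a large absolute constant, and $\rho=C_1\sqrt{\log k}/k$. The absolute constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order.

Take one block of $k^2N_0$ sign pairs. Alice splits her signs into $k^2$ equal groups and lets $g_l$ be the sum of group $l$ divided by $\sqrt{N_0}$. She forms $G_A=k^{-1/2}\sum_lg_lE_l$, replacing it by zero if its norm is at least 3. Bob forms $G_B$ in the same way. With a public uniform $t\in[1/2,1]$, set
$$H=\frac{G_A+G_B}{\sqrt2}-tI,\qquad r=\lfloor k\bar F(t)+k\rho/64\rfloor.$$

Call $H$ *regular* if $\|H\|\le6$ and its eigenvalues satisfy
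$$\sum_l|\lambda_l|^{-1}\le C_2k\log k,\qquad\sum_l\lambda_l^{-2}\le C_2k^2.$$

**Lemma 4.2.** *For sufficiently large $N_0$, the following holds with probability at least $0.99$. The matrix $H$ is regular, $n_+(H)>r$ if the block has correlation $\rho$, and $n_+(H)<r$ if it has correlation zero.*

*Proof.* The norm bound always holds. For the other regularity conditions, fix $G_A,G_B$ and use only the randomness of $t$. With $c=10^{-4}$, some $|\lambda_l|$ is below $c/k$ with probability at most $4c$. Restricted to $|\lambda_l|\ge c/k$, the two sums have expectations $O(k\log k)$ and $O(k^2)$. By Markov's inequality, $H$ is regular with probability at least $0.999$.

Write the correlation as $\tau\rho$, with $\tau\in\{0,1\}$. First suppose the $g_l$ are Gaussian, and ignore the truncation, which occurs with probability $o(1)$. Then
$$n_+(H)=n_+(G-t'I),\qquad t'=t/\sqrt{1+\tau\rho},$$
for a GUE matrix $G$. The density of $t'$ is at most 3. Fact 2.1 therefore gives $|n_+(H)-k\bar F(t')|\le k\rho/200$ with probability at least $0.999$.

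If $\tau=0$, this implies $n_+(H)<r$. If $\tau=1$, then $t-t'\ge\rho/8$. The semicircle density exceeds $1/4$ on $[0,1]$, so $\bar F(t')\ge\bar F(t)+\rho/32$ and $n_+(H)>r$.

For fixed $k$, the count is almost surely locally constant at the Gaussian limit. The central limit theorem transfers these bounds to large $N_0$. ∎

### 4.3 From an eigenvalue count to a kernel

Let $h=1/\log k$ and
$$\mathcal A=\{\pm e^{jh}:j\in\mathbb Z,\ |j|\le\lceil10\log^2k\rceil\},\qquad J=|\mathcal A|=O(\log^2k).$$
Define
$$\chi(\lambda)=\frac12+\frac h{2\pi}\sum_{a\in\mathcal A}\frac{|a|}{\lambda-\mathrm ia}.$$

**Lemma 4.3.** *For real $\lambda$ with $k^{-2}\le|\lambda|\le k$, we have $|\chi(\lambda)-\mathbf 1\{\lambda>0\}|=O(k^{-8})$.*

*Proof.* Pairing $a$ with $-a$ gives
$$2\chi(\lambda)-1=\operatorname{sign}(\lambda)\,\frac h\pi\sum_j\operatorname{sech}(jh-\log|\lambda|).$$
The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\omega/2)$. By Poisson summation, $h/\pi$ times the sum over all integers is $1+O(e^{-\pi^2/h})$. Omitted terms have $|jh-\log|\lambda||\ge8\log k$, and together contribute $O(k^{-8})$. ∎

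Let $\Omega$ be $k\times r$ with independent $\mathcal{CN}(0,1/k)$ entries, where $1\le r\le k$. Define
$$D=\bigoplus_{a\in\mathcal A}\frac{H-\mathrm iaI}{1+|a|},\qquad V=\left[\sqrt{\frac h{2\pi}\cdot\frac{|a|}{1+|a|}}\;I\right]_{a\in\mathcal A},\qquad W=\begin{pmatrix}D&-V\Omega\\V^*&\frac12\Omega\end{pmatrix},$$
where the blocks of $V$ are stacked vertically. Then $W$ is affine in $H$, and
$$\|V\|^2=O(\log k),\qquad\tfrac12I+V^*D^{-1}V=\chi(H).$$
Put $\Lambda=C_3k\log k$.

**Lemma 4.4.** *Let $H$ be regular. With probability at least $0.99$, $\|\Omega\|\le3$ and the following hold.*

1. *If $n_+(H)<r$, some unit vector $v$ has $\|Wv\|_2\le k^{-7}$.*
2. *If $n_+(H)>r$, then $W$ is injective and $\|W^+\|_F\le\Lambda$.*

*Proof.* The bound $\|\Omega\|\le3$ holds with probability $1-o(1)$. Let $Q$ project onto the positive eigenspace of $H$. Obtain $W_0$ from $W$ by adding $(Q-\chi(H))\Omega$ to its lower right block. By Lemma 4.3, $\|W-W_0\|=O(k^{-8})$.

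Set $F_1=D^{-1}V$ and $F_2=[-V^*D^{-1},\ I]$. Block elimination shows that $W_0(y,w)=(f,g)$ is equivalent to
$$y=D^{-1}f+F_1\Omega w,\qquad Q\Omega w=F_2(f,g).\tag{3}$$
If $n_+(H)<r$, then $Q\Omega$ has a nonzero kernel, and so does $W_0$. This proves part 1.

Suppose now that $s=n_+(H)>r$. Regularity gives
$$\|D^{-1}\|_F^2=\sum_{a,l}\frac{(1+|a|)^2}{\lambda_l^2+a^2}\le2J\sum_l(\lambda_l^{-2}+1)=O(k^2\log^2k).$$
Since $|\chi(\lambda_l)-1/2|\le1$, it also gives
$$\|F_1\|_F^2=\|V^*D^{-1}\|_F^2=\frac h{2\pi}\sum_{a,l}\frac{|a|+a^2}{\lambda_l^2+a^2}\le\sum_l\Big(\frac1{|\lambda_l|}+\frac{hJ}{2\pi}\Big)=O(k\log k).$$
Hence $\|F_2\|_F^2=O(k\log k)$ as well.

Almost surely $Q\Omega$ is injective. Put $S=(Q\Omega)^+F_2$. By (3), a left inverse of $W_0$ is
$$(f,g)\longmapsto\big(D^{-1}f+F_1\Omega S(f,g),\ S(f,g)\big).$$
Fact 2.2 and unitary invariance on the range of $Q$ give
$$\mathbb E\|S\|_F^2=\frac{kr}{s(s-r)}\|QF_2\|_F^2=O(k^2\log k).$$

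To bound $F_1\Omega S$, split $\Omega=Q\Omega+(I-Q)\Omega$. The matrix $Q\Omega(Q\Omega)^+$ is an orthogonal projection, so
$$\|F_1Q\Omega S\|_F\le\|F_1\|_F\|F_2\|_F=O(k\log k).$$
The Gaussian matrix $(I-Q)\Omega$ is independent of $S$, so
$$\mathbb E\|F_1(I-Q)\Omega S\|_F^2\le\frac1k\|F_1\|_F^2\,\mathbb E\|S\|_F^2=O(k^2\log^2k).$$

By Markov's inequality, the left inverse has Frobenius norm at most $\Lambda/2$ with probability at least $0.995$. Its product with $W$ is $I+O(k^{-6})$ in operator norm. Thus $W$ has a left inverse of Frobenius norm at most $\Lambda$, and $W^+$ minimizes this norm among left inverses. ∎

### 4.4 The hard linear system

**Proposition 4.5.** *Let $n$ be large and $\log^3n\le\kappa\le n$. Suppose a protocol finds, for every $\kappa$-system, a vector within distance $1/n$ of the solution with probability at least $0.99$. Then it uses $\Omega(n\kappa/\log^5n)$ bits.*

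*Proof.* For a small absolute constant $c$, set
$$k=\lfloor c\kappa/\log^2n\rfloor,\qquad N=\left\lfloor\frac n{8(J+1)k}\right\rfloor\ge1,\qquad\sigma=10^{-3}/\Lambda.$$

*Construction.* From each of $N$ blocks of signs, form a matrix $W_i$ as above. Use a public $\Omega_i$, replaced by zero if its norm exceeds 3. Set
$$Z_i=\begin{pmatrix}\sigma I&W_i\\-W_i^*&\sigma I\end{pmatrix},\qquad Z=\bigoplus_iZ_i,\qquad g=\bigoplus_i(0,g_i),$$
with public standard complex Gaussian vectors $g_i$. Since $Z-\sigma I$ is skew-Hermitian, $\|Z^{-1}\|\le1/\sigma$.

We can write $Z=Z_A+Z_B$, where each party knows its own summand and each summand has norm $O(\sqrt{\log k})$. Introduce unknowns $(x,u)$ and assign the equations as follows:
$$\text{Alice: }Z_Ax-u=0,\qquad\qquad\text{Bob: }Z_Bx+u=g.$$
For a general right side $(f_1,f_2)$, the solution is $x=Z^{-1}(f_1+f_2)$ and $u=Z_Ax-f_1$. After division by a public number of order $\sqrt{\log k}$, the singular values therefore lie in $[1/O(k\log^2k),1]\subseteq[1/\kappa,1]$.

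Separating real and imaginary parts preserves singular values and gives at most $n$ unknowns. Pad with identity equations and normalize the right side. The result is a $\kappa$-system, constructed without communication. With probability at least $0.99$ we have $\|g\|_2\le n$, and then a successful run determines $Z^{-1}g$ to within distance 1.

*The test.* Direct calculation gives
$$\|Z_i^{-1}(0,g_i)\|_2^2=g_i^*(W_i^*W_i+\sigma^2I)^{-1}g_i.$$
In part 2 of Lemma 4.4, this is at most $100\Lambda^2$ with probability at least $0.99$. In part 1, it is at least $|\langle v,g_i\rangle|^2/(2\sigma^2)$, which is at least $5000\Lambda^2$ with probability at least $0.99$.

Together with Lemma 4.2, this shows that the transcript determines whether block $i$ is correlated with error at most $0.05$. Pinsker's inequality gives $\mathrm{KL}(\mathsf P_\Pi\|\mathsf P_\Pi^{(i)})\ge1$ for every $i$. By Lemma 4.1,
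$$q=\Omega(N/\rho^2)=\Omega(Nk^2/\log k)=\Omega(n\kappa/\log^5n).\qquad∎$$

## 5 Damped dyadic protocol

**Assumptions.** The parties hold the rows of $B\in[-1,1]^{m\times n}$. The vector $c=(c_{\mathsf x},c_{\mathsf y})\in[-1,1]^{n+m}$ and the number $\mu\in[0,1]$ are public. Consider
$$f(x,y)=y^\top Bx+\langle c_{\mathsf x},x\rangle-\langle c_{\mathsf y},y\rangle+\tfrac{\mu n}2\|x\|_2^2,\qquad y\ge0,$$
in one of two setups.

- In the *positive setup*, $x\ge0$, $\mu=0$ and $\|x\|_{\mathsf x}=\|x\|_1$.
- In the *free setup*, $x\in\mathbb R^n$ and $\|x\|_{\mathsf x}=\sqrt n\|x\|_2$.

Coordinates constrained to be nonnegative are called *positive*, and the others *free*. Let $\mathcal U$ be the feasible points with $\|x\|_{\mathsf x}\le4$ and $\|y\|_1\le4$. We assume that $\mathcal U$ contains a saddle point $z^\star$ of $f$ over the entire feasible domain. Define
$$F(z)=c+(B^\top y+\mu nx,\ -Bx),\qquad\operatorname{gap}_{\mathcal U}(z)=\max_{u\in\mathcal U}\,[f(x,u_{\mathsf y})-f(u_{\mathsf x},y)].$$

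**Proposition 5.1.** *For $\epsilon\in(0,1)$, a protocol with $\tilde O(n+\sqrt n/\epsilon)$ bits finds a feasible $z$ with $\operatorname{gap}_{\mathcal U}(z)\le\epsilon$, with probability at least $2/3$.*

Let $L=L_0+\log(mn/\epsilon)$ for a large absolute constant $L_0$. Implied constants do not depend on $L_0$. Set
$$K=\lceil\log_2n\rceil,\qquad\beta=\frac1{K+2},\qquad\gamma=(1-\beta)^{K+1}\ge\frac1e,\qquad\eta=\frac1{L^3\sqrt n},$$
$$R=\left\lceil\frac{L^5}{\epsilon\sqrt n}\right\rceil,\qquad T=2^KR\le e^{2L},\qquad\delta=e^{-20L}.$$

### 5.1 The mirror map

Give $x$-coordinates weight $\pi_i=1/n$ and $y$-coordinates weight $\pi_i=1/m$. For a free coordinate let $\phi_i(u)=u^2/2$. For a positive coordinate let
$$\phi_i(u)=\begin{cases}e^u-1,&u\ge0,\\-\log(1-u),&u\le0.\end{cases}$$
In the positive case, the derivative $\psi=\phi_i'$ satisfies $\psi'=\min(\psi,\psi^2)$. Define
$$\Phi(\theta)=\sum_i\pi_i\phi_i(\theta_i),\qquad z(\theta)=(x(\theta),y(\theta))=\nabla\Phi(\theta),\qquad\Psi_u(\theta)=\Phi(\theta)-\langle\theta,u\rangle,$$
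$$\mathsf D(\theta,\theta')=\Phi(\theta)-\Phi(\theta')-\langle z(\theta'),\theta-\theta'\rangle.$$
Finally, let $\mathsf h_i(\theta)$ equal $\sqrt{z_i(\theta)}$ on positive coordinates and $\sqrt{\pi_i/2}\,\theta_i$ on free coordinates.

**Lemma 5.2.** *For an absolute constant $C_0\ge1$:*

1. $\mathsf D(\theta,\theta')\ge\|\mathsf h(\theta)-\mathsf h(\theta')\|_2^2$.
2. $\mathsf D(\theta,\theta')\ge\frac13\sum_{i\text{ positive}}\pi_i\min\{1,\log^2(z_i(\theta')/z_i(\theta))\}$.
3. *If $u\in\mathcal U$ and $\|\theta\|_\infty\le T$, then $\Psi_u(\theta)\ge\frac12\|\mathsf h(\theta)\|_2^2-C_0L$.*

*Proof.* On a positive coordinate, the conjugate of $\phi_i$ has second derivative $\max(1/s,1/s^2)$. Its Bregman divergence therefore dominates both
$$s'\log(s'/s)-s'+s\ge(\sqrt s-\sqrt{s'})^2\qquad\text{and}\qquad s'/s-1-\log(s'/s).$$
This gives parts 1 and 2. Free coordinates satisfy part 1 with equality.

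For part 3, let $S$ be the total mass of the positive coordinates of $z(\theta)$. On these coordinates,
$$\pi_i\phi_i(\theta_i)\ge z_i-\pi_i(1+\log(1+T)),\qquad\theta_i\le\log((m+n)(1+S)).$$
They contribute at least $S-O(L)-8\log(1+S)\ge S/2-O(L)$. Free coordinates contribute at least $\frac12\|x\|_{\mathsf x}^2-4\|x\|_{\mathsf x}\ge\frac14\|x\|_{\mathsf x}^2-16$. ∎

### 5.2 The method and its movement bound

Each party stores the coordinates of $\theta_{\mathsf y}$ for its rows and an additive share of $\theta_{\mathsf x}$. Start at $\theta=0$ and run $R$ epochs.

An epoch starting at $\theta^0$ first publishes a vector $\bar\theta_{\mathsf x}$ within $\delta$ of $\theta^0_{\mathsf x}$ in every coordinate. It sets $\bar\theta=(\bar\theta_{\mathsf x},\theta^0_{\mathsf y})$ and $w=z(\bar\theta)$, and then moves to $\mathrm{Node}(K,\theta^0)$.

> **Algorithm 1: $\mathrm{Node}(\ell,\theta)$**
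>
> 1. If $\ell>0$, set $\theta'=\mathrm{Node}(\ell-1,\mathrm{Node}(\ell-1,\theta))$.
> 2. If $\ell=0$ and this is the $t$-th leaf overall:
>    - Set $\theta_t^+=\theta-\eta F(w)$ and $z_t=(x_t,y_t)=z(\theta_t^+)$.
>    - Publicly draw $j\sim p$. Publish an unbiased random rounding $\omega$ of $x_{t,j}$ to a multiple of $\delta$.
>    - Set $\xi=w_{\mathsf x}+e_j(\omega-w_j)/p_j$ and $\hat F_t=(F_{\mathsf x}(z_t),\ c_{\mathsf y}-B\xi)$.
>    - Set $\theta'=\theta-\eta\hat F_t$.
> 3. Return $\beta\theta+(1-\beta)\theta'$.

All updates can be performed locally on the shares. In the free setup, $p$ is uniform. In the positive setup, $p_j\propto s_j+w_j+1/n$, where $s_j$ is a public estimate maintained in Section 5.3.

Call a leaf *good* if its input satisfies $\|\mathsf h(\theta)\|_2^2\le200C_0L$ and, in the positive setup, $s_j\approx_{e^2}x_j(\theta)$ for all $j$. For the analysis, stop the process just before the first leaf that is not good. Write $d_t=\|\mathsf h(\theta_t^+)-\mathsf h(\theta^0)\|_2$, where $\theta^0$ starts the current epoch.

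**Lemma 5.3.** *At each executed leaf, $\|\theta_t^+-\theta\|_\infty\le\beta$ and $\|\theta'-\theta\|_\infty\le\beta$. Conditional on the past, $\mathbb E\hat F_t=F(z_t)$ and*
$$\mathbb E\|\hat F_t-F(z_t)\|_\infty^2=O(L)(d_t^2+\delta),\qquad\mathbb E\,\mathsf D(\theta',\theta_t^+)=O(\eta^2L^2)(d_t^2+\delta).$$

*Proof.* Unbiasedness holds by construction. Both $\theta$ and $\theta^0$ are inputs of good leaves. At both points the positive mass is $O(L)$, and the free dual coordinates are $O(\sqrt{nL})$. Hence $\eta\|F(w)\|_\infty=O(L^{-2})$.

The quantity $|\omega-w_j|/p_j$ is $O(L)$ in the positive setup and $O(\sqrt{nL})$ in the free setup. Thus $\eta\|\hat F_t\|_\infty=O(L^{-2})$ as well. Since $\beta\ge1/(2L)$, the step bounds follow.

In both setups,
$$(x_{t,j}-w_j)^2/p_j=O(L)\big(\mathsf h_j(\theta_t^+)-\mathsf h_j(\bar\theta)\big)^2.$$
Consequently $\mathbb E\|\xi-w_{\mathsf x}\|_1^2=O(L)(d_t^2+\delta)$, which gives the first moment estimate. Cauchy–Schwarz also gives $\|y_t-w_{\mathsf y}\|_1^2=O(L)d_t^2$.

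Finally,
$$\theta_t^+-\theta'=\eta\big(B^\top(y_t-w_{\mathsf y})+\mu(\theta^+_{t,\mathsf x}-\bar\theta_{\mathsf x}),\ -B(\xi-w_{\mathsf x})\big).$$
Each $\phi_i''$ changes by at most a constant factor on a unit interval, and $\sum_i\pi_i\phi_i''(\theta^+_{t,i})=O(L)$. The term containing $\mu$ contributes $O(\eta^2)(d_t^2+\delta)$ to the second-order remainder. Taylor's theorem gives the last estimate. ∎

A *link* is either the input and output of a completed node, or the pair $(\theta,\theta_t^+)$ at a leaf. Let $\mathcal D_t$ be the sum of $\mathsf D$ over all links created through leaf $t$ and the returns immediately following it. Let $\mathcal D_t^{(e)}$ be the part from epoch $e$.

Each $\theta_s^+$ is joined to the start of its epoch by at most $K+1$ links: the left siblings along its path from the root, followed by its own half-step. Cauchy–Schwarz in each coordinate and Lemma 5.2(1) give
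$$\sum_i\ \max_{s\le t,\ s\text{ in epoch }e}\big(\mathsf h_i(\theta_s^+)-\mathsf h_i(\theta^0)\big)^2\le(K+1)\mathcal D_t^{(e)}.\tag{4}$$
An epoch has at most $2n$ leaves, so
$$\sum_{s\le t}d_s^2\le2n(K+1)\mathcal D_t.\tag{5}$$

**Lemma 5.4.** *With probability at least $0.85$, the stopped process has $\mathcal D_t=O(L^2)$ throughout and can stop early only because an estimate $s_j$ is wrong. On the same event, if it does not stop early, then $\bar z=\frac1T\sum_tz_t$ satisfies $\operatorname{gap}_{\mathcal U}(\bar z)\le\epsilon/2$.*

*Proof.* Write $\Psi=\Psi_{z^\star}$. Suppose the open nodes, starting from the root, have inputs $\vartheta_0,\dots,\vartheta_{j-1}$, and the current point is $\theta$. Define
$$\mathcal E=\sum_{i<j}\beta(1-\beta)^i\Psi(\vartheta_i)+(1-\beta)^j\Psi(\theta).$$
The weights sum to one, and the last is at least $\gamma$. Initially $\mathcal E=0$.

Opening a node leaves $\mathcal E$ unchanged. The step inside a leaf changes it by exactly
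$$\gamma\big[-\eta\langle\hat F_t,z_t-z^\star\rangle-\mathsf D(\theta,\theta_t^+)+\mathsf D(\theta',\theta_t^+)\big].$$
Returning $\theta^{\rm out}=\beta\theta^{\rm in}+(1-\beta)\theta'$ from depth $j$ decreases it by
$$(1-\beta)^j\big[\beta\mathsf D(\theta^{\rm in},\theta^{\rm out})+(1-\beta)\mathsf D(\theta',\theta^{\rm out})\big]\ge\gamma\beta\,\mathsf D(\theta^{\rm in},\theta^{\rm out}).$$

By Lemma 5.3 and (5), the conditional means of the terms $\mathsf D(\theta',\theta_s^+)$ sum to at most $O(L^{-3})\mathcal D_t+1\le\frac12\gamma\beta\mathcal D_t+1$. Hence there is a martingale $\mathcal M_t$, starting at zero, such that
$$\mathcal E_t+\gamma\eta\sum_{s\le t}\langle F(z_s),z_s-z^\star\rangle+\tfrac12\gamma\beta\mathcal D_t\le1+\mathcal M_t.\tag{6}$$

The inner products are nonnegative because $z^\star$ is a saddle point. All points have $\|\theta\|_\infty\le T$, so Lemma 5.2(3) shows that $\mathcal M_t+2C_0L$ is nonnegative. By the maximal inequality, $\sup_t\mathcal M_t\le18C_0L$ with probability at least $0.9$.

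On that event, (6) gives $\mathcal D_t=O(L^2)$. It also shows that the input of the next leaf has $\frac\gamma2\|\mathsf h(\theta)\|_2^2\le20C_0L$. Thus the norm condition for goodness never fails.

Taking expectations in (6) gives $\mathbb E\mathcal D_T=O(L^2)$ for the stopped process. Put $\zeta=\sum_t(\hat F_t-F(z_t))$. Fact 2.3, Lemma 5.3 and (5) give $\mathbb E\|\zeta\|_\infty^2=O(nL^5)$. So $\|\zeta\|_\infty/T=O(\epsilon/L^2)$ with probability at least $0.99$.

If the process finishes, every leaf step has been damped $K+1$ times, and the final point is $\theta_T=-\gamma\eta\sum_t\hat F_t$. For $u\in\mathcal U$ it follows that
$$\gamma\eta\sum_t\langle F(z_t),z_t-u\rangle=\gamma\eta\sum_t\langle F(z_t),z_t-z^\star\rangle+\mathcal E_T-\Psi_u(\theta_T)+\gamma\eta\langle\zeta,u-z^\star\rangle.$$
By (6) and Lemma 5.2(3), the right side is at most $O(L)+16\gamma\eta\|\zeta\|_\infty$. Since $f$ is convex-concave and $\eta T\ge L^2/\epsilon$, we obtain $\operatorname{gap}_{\mathcal U}(\bar z)=O(\epsilon/L)\le\epsilon/2$. ∎

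### 5.3 Maintaining the sampling distribution

This step is needed only in the positive setup. During the stopped process, each party's share has entries at most $e^{O(L)}$. A linear measurement of $\theta_{\mathsf x}$ with bounded public coefficients can therefore be published to accuracy $e^{-O(L)}$ using $O(L)$ bits.

**Lemma 5.5.** *With probability at least $0.99$, the estimates $s_j\approx_{e^2}x_j(\theta)$ can be maintained using $\tilde O(T+n\mathcal D_T)$ bits.*

*Proof.* At the start of an epoch, set $s=w_{\mathsf x}$. For a node, write
$$\Delta_j=\log\frac{x_j(\theta^{\rm out})}{x_j(\theta^{\rm in})},\qquad\mathsf D_{\rm node}=\mathsf D(\theta^{\rm in},\theta^{\rm out}).$$
The node finds a set $\mathcal H$ that contains every $j$ with $|\Delta_j|>\beta$ and no $j$ with $|\Delta_j|\le\beta/2$. On $\mathcal H$ it returns fresh estimates, accurate within a factor $e$. Elsewhere it returns the estimates it received.

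Every node input is reached from the start of its epoch through at most $K$ completed nodes. The logarithmic error of its estimates is thus at most $1+K\beta\le2$. Lemma 5.2(2) gives $|\mathcal H|=O(n\mathsf D_{\rm node}/\beta^2)$.

It remains to find $\mathcal H$. A leaf takes $\mathcal H=\emptyset$, by Lemma 5.3. At an internal node, let $\mathcal H'$ be the union of its children's sets. Outside $\mathcal H'$, the value $\log x_j$ changes by at most $2\beta\le1$ along the segment from $\theta^{\rm in}$ to $\theta'$. Define
$$v_j=\begin{cases}\min(1,ns_j)\,(\theta_j^{\rm out}-\theta_j^{\rm in}),&j\notin\mathcal H',\\0,&j\in\mathcal H'.\end{cases}$$
Since $(\log\psi)'=\min(1,\psi)$, we have $v_j\approx_{e^3}\Delta_j$ outside $\mathcal H'$. Lemma 5.2(2) now gives $\|v\|_2^2=O(n\mathsf D_{\rm node})$.

Search a binary tree of coordinate intervals. At an interval $I$, use $O(L)$ fresh random-sign measurements to estimate $\|v_I\|_2$ within a factor 2 and additive error $\delta$, with failure probability at most $\delta$. Descend if the estimate exceeds $\beta e^{-3}/4$.

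This search reaches every $j\notin\mathcal H'$ with $|\Delta_j|>\beta$. It visits $O(L(1+\|v\|_2^2/\beta^2))$ intervals. Evaluate $\Delta_j$ to accuracy $\beta/8$ at the coordinates reached and on $\mathcal H'$, and threshold at $3\beta/4$ to obtain $\mathcal H$.

Summing the costs over nodes and taking a union bound proves the lemma. ∎

### 5.4 Publishing the solution

*Proof of Proposition 5.1.* Each party already knows its part of $\bar y$. In the free setup, $\bar x$ is additively shared and can be published to accuracy $\delta$. This changes the gap by much less than $\epsilon$.

In the positive setup we use stratified sampling, which preserves nonnegativity. Condition on a successful run. For each epoch and coordinate $j$, let $s_j^{\max}$ be the largest estimate used at a leaf, and put $n_j=\lceil ns_j^{\max}\rceil$. Publish $x_{t,j}$, to accuracy $\delta$, at $n_j$ independent uniform leaves of that epoch. Average within epochs and then across epochs to obtain $\tilde x\ge0$.

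Within one epoch let $a_j=\max_t(\sqrt{x_{t,j}}-\sqrt{x_j(\theta^0)})^2$. Then $s_j^{\max}=O(x_j(\theta^0)+a_j)$, so (4) gives $\sum_jn_j=O(nL^3)$.

The squared oscillation of $x_{t,j}$ within the epoch is $O(s_j^{\max}a_j)$. Apart from rounding, $\tilde x-\bar x$ is therefore a sum of independent centered vectors whose squared $\ell_1$ norms total at most
$$\sum_{\text{epochs}}\sum_jO\!\left(\frac{s_j^{\max}a_j}{n_jR^2}\right)=O\!\left(\frac{L^3}{nR^2}\right).$$
Fact 2.3 shows that, with probability at least $0.99$, both $\|B(\tilde x-\bar x)\|_\infty$ and $|\langle c_{\mathsf x},\tilde x-\bar x\rangle|$ are $O(\epsilon/L^3)$. Hence $\operatorname{gap}_{\mathcal U}(\tilde x,\bar y)\le\epsilon$.

To implement the rounding at a leaf, take a public uniform $u\in[0,1]$ and set $\omega=\delta\lfloor x_{t,j}/\delta+u\rfloor$. Exchanging $O(L)$ bits of each share determines $\omega$, except with probability $\delta$. In that event we abort.

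Epoch starts and the output cost $\tilde O(nR)$ bits, and leaves cost $\tilde O(T)$. Lemmas 5.4 and 5.5 bound the remaining cost by $\tilde O(T+n)$. Abort if this budget is exceeded. The total is $\tilde O(n+\sqrt n/\epsilon)$, and the failure probabilities sum to less than $1/3$. ∎

## 6 Main results

### 6.1 From games to linear systems

**Lemma 6.1.** *Suppose a $q$-bit protocol performs one of the following tasks:*

1. *It halves the residual of every $n$-dimensional $\kappa$-system.*
2. *It finds an $\epsilon$-optimal $\hat x$ in every $2n\times2n$ game of one of the two geometries, where $\epsilon=c/(\kappa\sqrt{n\log n})$ and $c$ is a small absolute constant.*

*Then $\kappa$-systems can be solved to distance $1/(10n)$, with probability at least $0.99$, using $O((q+\log n\kappa)\log^2n\kappa)$ bits.*

*Proof.* Given a public approximate solution, each party can compute the residuals of its own equations. The parties can then estimate the residual norm with $O(\log n\kappa)$ bits. We may therefore repeat any call $O(\log n\kappa)$ times and keep the best result. In case 1, $O(\log n\kappa)$ rounds of iterative refinement suffice.

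In case 2, suppose that $\|M^{-1}b\|_2\le1$. We show how to obtain residual at most $1/(4\kappa)$, and hence error at most $1/4$. Rescaling and refinement then finish the proof.

*The $\ell_1$-$\ell_1$ case.* Take a public Haar orthogonal matrix $O$. On $(p^+,p^-)\in\Delta^{2n}$, use the payoffs
$$\pm\big(\sqrt nM_iO(p^+-p^-)-b_i\big).$$
With probability at least $0.99$, the entries are $O(\sqrt{\log n})$; normalize by this bound. The value is zero because $\|O^\top M^{-1}b/\sqrt n\|_1\le1$. An $\epsilon$-optimal point gives residual $O(\epsilon\sqrt{n\log n})$ in Euclidean norm.

*The $\ell_2$-$\ell_1$ case.* On the unit ball in the variables $(x,t)$, use the payoffs
$$\tfrac13\big[\pm(M_ix-b_it)-9\epsilon t\big].$$
The point $(M^{-1}b,1)/\sqrt2$ has value below $-\epsilon$. Every $\epsilon$-optimal point therefore satisfies $|M_ix-b_it|<9\epsilon t$ for all $i$. Thus $t>0$, and $x/t$ has residual at most $9\epsilon\sqrt n$.

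In both games, each row is known to the owner of the corresponding equation. ∎

### 6.2 Proofs of the main theorems

*Proof of Theorem 1.1.*

**Lower bound.** Games can be enlarged by duplicating rows, and by duplicating columns or adding zero columns according to the geometry. Put
$$n'=\lfloor n/2\rfloor,\qquad\kappa=\min\{n',\ c/(\epsilon\sqrt{n'\log n'})\}.$$
If $\kappa\ge\log^3n'$, Lemma 6.1 and Proposition 4.5 give a lower bound of $\Omega(n\kappa/\log^7n)$, as required.

Otherwise it suffices to prove $\Omega(n)$.

- For $\ell_1$-$\ell_1$ games, give the parties rows $a,b\in\{0,1\}^n$. The value is zero if they share a zero coordinate, and at least $1/2$ otherwise. Two further bits distinguish these cases given $\hat x$. This solves set disjointness, which needs $\Omega(n)$ bits [KS92].
- For $\ell_2$-$\ell_1$ games, use rows $-e_1$ and $-a$, where $a\perp e_1$ is a uniform unit vector. A correct output has $\langle a,\hat x\rangle\ge1/2$. A fixed output satisfies this with probability $e^{-\Omega(n)}$, so $e^{\Omega(n)}$ transcripts are needed.

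**Upper bound.** Proposition 5.1 and Lemma A.1 give $\tilde O(n+\sqrt n/\epsilon)$ bits.

For the $\tilde O(n^2)$ bound, round the entries to multiples of $\epsilon/(8n)$. Following [TL87], run the center-of-gravity method on $x\mapsto\max_iA_ix$ to accuracy $\epsilon/2$. At each of its $O(n\log(1/\epsilon))$ queries, both parties publish their best row.

The method would run identically on the subgame of published rows. Its best query point and an optimal row strategy of that subgame therefore form an $\epsilon/2$-solution of the rounded game. They form an $\epsilon$-solution of the original game. ∎

*Proof of Theorem 1.2.* For the upper bound, first normalize $b$ to have norm between $1/2$ and 1; as usual, we assume its scale can be specified with $\tilde O(1)$ bits. Then apply Theorem 1.1 and Lemma 6.1(2).

For the lower bound, replace $\kappa$ by $\min\{n,\kappa\}$. If this is at least $\log^3n$, apply Lemma 6.1(1) and Proposition 4.5. Otherwise take $M=I$ and a uniform unit vector $b$. The counting argument above gives $\Omega(n)$. ∎

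## A Appendix: Removing the normalization constraints

**Lemma A.1.** *In either geometry, an $\epsilon$-solution can be found using $\tilde O(1)$ calls to Proposition 5.1 at accuracy $\tilde\Omega(\epsilon)$, and $\tilde O(n)$ further bits.*

*Proof.* The parties can estimate the gap of a candidate with $\tilde O(n)$ bits, so they can select the best of several runs. They can normalize $y$, with negligible error, by publishing rounded masses and rescaling their parts to those masses. It suffices to obtain gap $O(\epsilon)$.

**$\ell_1$-$\ell_1$ games.** Set $B_{ij}=(A_{ij}+3)/4$, and let $\nu\in[1/2,1]$ be the value of this game. Use the positive setup with
$$f(x,y)=y^\top Bx-\mathbf 1^\top x-\mathbf 1^\top y.$$
An equilibrium divided by $\nu$ is a saddle point in $\mathcal U$, with value $-1/\nu$.

Suppose $\operatorname{gap}_{\mathcal U}(x,y)\le\epsilon$. Put $t=(\max_i(Bx)_i-1)_+$ and $t'=(1-\min_j(B^\top y)_j)_+$. Comparison with the saddle value gives
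$$\|x\|_1\ge1/\nu-\epsilon+4t,\qquad\|y\|_1\le1/\nu+\epsilon-4t'.$$
In particular $t'<1$, so both vectors are nonzero. Moreover,
$$\frac{\max_i(Bx)_i}{\|x\|_1}\le\frac1{1/\nu-\epsilon}\le\nu+2\epsilon,\qquad\frac{\min_j(B^\top y)_j}{\|y\|_1}\ge\frac1{1/\nu+\epsilon}\ge\nu-\epsilon.$$
The normalized pair has gap at most $12\epsilon$ for $A$.

**$\ell_2$-$\ell_1$ games.** Append the column $\epsilon\mathbf 1$. The value is now $-\nu$ with $\nu\in[\epsilon,\sqrt2]$. Dropping the new coordinate at the end increases the gap by at most $\epsilon$. We continue to write $n$ for the number of columns.

After a public random rotation, with probability at least $0.99$ all entries have magnitude at most $\lambda/\sqrt n$, where $2\le\lambda=O(\sqrt{\log mn})$. By trying powers of two, assume we know $\varrho\in[\nu/2,\nu]$. Put $\tau=\varrho/\nu$.

In the variable $x'=\sqrt n\,x$, use the free setup defined by
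$$\lambda f=y^\top Ax'+\varrho\mathbf 1^\top y+\tfrac\varrho2\|x'\|_2^2.$$
If $(x^*,y^*)$ is an equilibrium, then $A^\top y^*=-\nu x^*$. Hence $(x',y)=(\tau x^*,\tau^2y^*)$ is a saddle point in $\mathcal U$, at which $\lambda f=\varrho\tau^2/2$. Solve until the gap of $\lambda f$ is at most $\epsilon'=\epsilon/100$.

For the primal point, put $s=\|x'\|_2$ and $t=(\varrho+\max_iA_ix')_+$. Then
$$\tfrac\varrho2s^2+4t\le\tfrac\varrho2\tau^2+\epsilon'.$$
This gives $t\le\varrho/2$. Since $\nu s\ge\varrho-t$, we get $s\ge1/4$. Using $s^2\ge2s\tau-\tau^2$ in the same inequality gives $\nu s\le\varrho-t+4\epsilon'$. Therefore
$$\max_iA_ix'/s\le-\nu+16\epsilon'.$$

For the dual point, every $u$ with $\|u\|_2\le4$ satisfies
$$y^\top Au+\varrho\|y\|_1+\tfrac\varrho2\|u\|_2^2\ge\tfrac\varrho2\tau^2-\epsilon'.$$
Taking $u=0$ gives $\|y\|_1\ge1/10$. Taking $u=-\tau A^\top y/\|A^\top y\|_2$ then gives $\|A^\top y\|_2/\|y\|_1\le\nu+20\epsilon'$. The normalized pair has gap at most $36\epsilon'$. ∎

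## References

- [AM22] A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.
- [AS15] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- [BBCR13] B. Barak, M. Braverman, X. Chen and A. Rao. How to compress interactive communication. *SIAM J. Comput.*, 2013.
- [BCL18] S. Bubeck, M. B. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.
- [BHSW20] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- [BLSS20] J. van den Brand, Y. T. Lee, A. Sidford and Z. Song. Solving tall dense linear programs in nearly linear time. STOC, 2020.
- [CJST19] Y. Carmon, Y. Jin, A. Sidford and K. Tian. Variance reduction for matrix games. NeurIPS, 2019.
- [CPS+21] T. Chavdarova, M. Pagliardini, S. Stich, F. Fleuret and M. Jaggi. Taming GANs with Lookahead-Minmax. ICLR, 2021.
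- [CR12] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
- [Dal12] S. Dallaporta. Eigenvalue variance bounds for Wigner and covariance random matrices. *Random Matrices: Theory Appl.*, 2012.
- [DEM26] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- [DKS19] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
- [GLP+24] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
- [HLPS19] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
- [JHL18] Y. Jin, L. Huang and J. Li. SVM via saddle point optimization: New bounds and distributed algorithms. SWAT, 2018.
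- [KOS26] I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- [KS92] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
- [KS26] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
- [Nem04] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- [Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- [Ste93] F. Stenger. *Numerical Methods Based on Sinc and Analytic Functions*. Springer, 1993.
- [TL87] J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- [VWW20] S. Vempala, R. Wang and D. Woodruff. The communication complexity of optimization. SODA, 2020.
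- [Wan26] C. Wang. Communication complexity of integer matrix singularity. arXiv:2610.33521.
- [WF26] W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
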